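# Iterated Belief Base Revision: A Two-World Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority graphs are belief bases that generate plausibility orders on possible worlds. Souza, Moreira and Vieira gave conditions under which a transformation of these graphs obeys postulates of iterated revision, and showed that no transformation yields natural revision. We give a simpler proof, by reduction to models with two worlds and graphs with no edges. As in the original proofs, postulates are evaluated on graph-induced models, and the impossibility result needs two propositional symbols. We recover that result, and we obtain the results on DP-1, DP-2 and DP-4 from weaker hypotheses. The statements on DP-3, Recalcitrance and Independence need amendment, as we show by counterexamples, and we prove amended versions.

## 1 Introduction

The AGM theory (Alchourrón, Gärdenfors, and Makinson 1985) describes how an agent should take in one new piece of information. Its iterated extensions also constrain how her plausibility order on worlds should change (Darwiche and Pearl 1997). Such an order can be generated by a priority graph, that is, a partially ordered set of formulas (Liu 2011). It is therefore natural to ask which changes of the graph produce rational changes of the order.

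Souza, Moreira, and Vieira (2019), henceforth SMV, answer with six sufficient conditions and an impossibility theorem, which together they name as their main results. They treat the postulates one at a time, mostly by tracing a node and its predecessors between an arbitrary graph and its transform.

This tracing can be avoided. For the transformations in question, the new comparison of two worlds survives the deletion of all other worlds. The remaining model is induced by a graph without edges, which we may use in place of the original graph. There are then no old priorities to trace, and one short argument handles five postulates. The same reduction gives the impossibility theorem.

Not all of SMV's statements hold as intended. The table shows exactly what we prove, using the numbering of their arXiv version.

| Statement in SMV | Outcome here |
|---|---|
| Propositions 11, 12, 14 (DP-1, DP-2, DP-4) | Proved, from weaker hypotheses. |
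| Proposition 13 (DP-3) | Proved when the revised order is total; false for general preorders. |
| Proposition 15 (Rec) | Vacuously true as printed; false once its apparent misprint is corrected; an amended version is proved. |
| Proposition 16 (Ind) | Proved when output graphs are non-empty; false without that proviso. |
| Fact 21, Corollary 23 (impossibility) | Proved, also with Rec in place of Faith. |

Section 2 fixes the definitions. Section 3 contains the reduction, the positive results and the counterexamples. Section 4 draws consequences for revision policies, and Section 5 proves the impossibility theorem. We close with related work and a conclusion.

## 2 Background

Formulas are classical propositional formulas over a countable set $P$ of symbols. Where $p$ and $q$ appear, they are two distinct members of $P$. A formula *favours* a world $x$ over a world $y$ if it is true at $x$ and false at $y$. When the pair is fixed, we just say that it favours $x$.

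**Definition 1** (Liu 2011). A *P-graph* $G=\langle\Phi,\prec\rangle$ is a set of formulas, called nodes, with a strict partial order. It may be empty or infinite. We say that $\psi$ *precedes* $\xi$ if $\psi\prec\xi$, and that $G$ is *edgeless* if $\prec$ is empty. For worlds $x,y$,

$$x\le_G y \iff \text{every node favouring } y \text{ is preceded by a node favouring } x. \tag{1}$$

In particular, if $G$ is edgeless, then $x\le_G y$ iff no node favours $y$.

**Definition 2.** A *preference model* $M=\langle W,\le,v\rangle$ consists of a set of worlds, a preorder whose strict part $<$ is well-founded, and a valuation. It is *induced* by $G$ if $\le$ is the relation $\le_G$ on $W$.

We write $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$, and $\mathit{Min}_\le X$ for the members of $X$ with no member of $X$ strictly below them.

**Definition 3** (SMV). A *dynamic operator* $\star$ maps each preference model $M=\langle W,\le,v\rangle$ and formula $\varphi$ to a preference model $\star(M,\varphi)=\langle W,\le_*,v\rangle$. A *transformation* $\dagger$ maps each P-graph $G$ and formula $\varphi$ to a P-graph $\dagger(G,\varphi)$. It *induces* $\star$ if, for every $\varphi$, the graph $\dagger(G,\varphi)$ induces $\star(M,\varphi)$ whenever $G$ induces $M$. It is *relevant* if it induces some dynamic operator.

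**Definition 4.** A transformation *satisfies* a postulate if it is relevant and every operator it induces obeys the postulate on all models induced by P-graphs.

SMV leave the restriction to induced models implicit: their proofs begin by choosing a graph that induces the given model. The restriction is necessary. For example, no graph induces a model that strictly orders two worlds with the same valuation, so Definition 3 leaves $\star$ unconstrained there. For the impossibility theorem, the restriction only strengthens the statement.

## 3 Graph Conditions for the Postulates of Iterated Revision

We begin with the reduction.

**Proposition 5.** *Let $\dagger$ induce $\star$, let $G$ induce $M$, and let $\varphi$ be a formula. Let $x,y$ be worlds of $M$, and let $N$ be the restriction of $M$ to $\{x,y\}$.*

*(a) $\star(N,\varphi)$ is the restriction of $\star(M,\varphi)$ to $\{x,y\}$.*

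*(b) There is an edgeless graph $H$ with at most two nodes, each favouring $x$ or $y$, such that on $\{x,y\}$ we have ${\le}={\le_H}$ and ${\le_*}={\le_{\dagger(H,\varphi)}}$.*

*Proof.* Condition (1) mentions only the two worlds compared, so $G$ induces the preference model $N$. Thus $\dagger(G,\varphi)$ induces both $\star(M,\varphi)$ and $\star(N,\varphi)$, which gives (a).

If $y\not\le x$, some node of $G$ favours $x$; put one such node in $H$. If $x\not\le y$, likewise put in one that favours $y$. The resulting edgeless graph induces $N$. Hence $\dagger(H,\varphi)$ induces $\star(N,\varphi)$, and (b) follows from (a). ∎

We apply this to the postulates of Darwiche and Pearl (1997) and to Independence (Booth and Meyer 2006; Jin and Thielscher 2007).

- **(DP-1)** If $x,y\vDash\varphi$, then $x\le_*y$ iff $x\le y$.
- **(DP-2)** If $x,y\vDash\neg\varphi$, then $x\le_*y$ iff $x\le y$.
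- **(DP-3)** If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $x<y$, then $x<_*y$.
- **(DP-4)** If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $x\le y$, then $x\le_*y$.
- **(Ind)** If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $x\le y$, then $x<_*y$.

Darwiche and Pearl work with total preorders, where DP-3 is equivalent to the following.

- **(DP-3′)** If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $y\not\le x$, then $y\not\le_*x$.

In general, DP-3′ gives DP-3 for every pair that is comparable after revision. It therefore gives DP-3 whenever $\le_*$ is total, and whenever DP-4 holds.

The next definition abbreviates SMV's syntactic conditions.

**Definition 6.** Given $G$ and $\varphi$, call the nodes of $G$ *old* and those of $\dagger(G,\varphi)$ *new*. An *input node* is a new node equivalent to $\varphi$. For $t=1,2,3$, the table defines pairs of *type* $t$, and says when a new node $\xi'$ is a *$t$-copy* of an old node $\xi$.

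| $t$ | $(x,y)$ has type $t$ | $\xi'$ is a $t$-copy of $\xi$ |
|---|---|---|
| 1 | $x,y\vDash\varphi$ | $\varphi\wedge\xi\equiv\varphi\wedge\xi'$ |
| 2 | $x,y\vDash\neg\varphi$ | $\neg\varphi\wedge\xi\equiv\neg\varphi\wedge\xi'$ |
| 3 | $x\vDash\varphi$ and $y\vDash\neg\varphi$ | $\varphi\wedge\xi\vdash\xi'$ and $\neg\varphi\wedge\xi'\vdash\xi$ |

The $t$-copy is *tight* if each predecessor of $\xi'$ is an input node or a $t$-copy of a predecessor of $\xi$.

**Theorem 7.** *Let $\dagger$ be relevant. It satisfies each postulate below if the accompanying condition holds for every $\varphi$ and every edgeless $G$ with at most two nodes.*

1. *DP-1: every old node has a tight 1-copy, and every non-input new node is a 1-copy of an old node.*
2. *DP-2: every old node has a 2-copy, and every non-input new node is a tight 2-copy of an old node.*
3. *DP-3′: every old node has a tight 3-copy.*
4. *DP-4: every non-input new node is a 3-copy of an old node.*
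5. *Ind: the condition of item 4 holds, and there is at least one new node.*

*Proof.* Fix an operator induced by $\dagger$, a graph-induced model, a formula $\varphi$, and a pair $(x,y)$ of the type $t$ that the postulate concerns. By Proposition 5(b), we may compute the old and new comparisons of this pair in $H$ and $\dagger(H,\varphi)$.

If $\xi'$ is a $t$-copy of $\xi$, the table shows that $x\vDash\xi$ implies $x\vDash\xi'$, and that $y\vDash\xi'$ implies $y\vDash\xi$. So if $\xi$ favours $x$, then $\xi'$ does too, and if $\xi'$ favours $y$, then $\xi$ does too. The table also shows that no input node favours $y$.

*In items 1, 2, 4 and 5, $x\le y$ implies $x\le_*y$.* As $H$ is edgeless, no old node favours $y$. Every new node is a copy or an input node, so no new node favours $y$ either. Thus $x\le_*y$.

*In items 1, 2 and 3, $y\not\le x$ implies $y\not\le_*x$.* Some old node favours $x$, and hence so does the copy $\xi'$ supplied by the hypothesis. This $\xi'$ is a tight copy of some old node. That is assumed in items 1 and 3, and it holds in item 2 because $x\vDash\xi'\wedge\neg\varphi$ shows that $\xi'$ is not an input node. As $H$ is edgeless, only input nodes precede $\xi'$, and they do not favour $y$. Thus $y\not\le_*x$.

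These implications give items 3 and 4. They also give items 1 and 2, since types 1 and 2 are symmetric in $x$ and $y$.

For item 5, let $x\le y$. Every node of $H$ then favours $x$, and so does $\varphi$. Hence every new node favours $x$. There is at least one, so $y\not\le_*x$, and therefore $x<_*y$. ∎

Each hypothesis of Theorem 7 is part of the corresponding hypothesis of SMV, who impose it on all graphs.

| Item | SMV's proposition | Clauses used | Clauses not needed |
|---|---|---|---|
| 1 | 11 | 1(a), 1(b), 2(a) | 2(b) |
| 2 | 12 | 1(a), 2(a), 2(b) | 1(b) |
| 3 | 13 | (a), (b), (c) | none |
| 4 | 14 | (a), (b) | (c) |
| 5 | 16 | (a), (b), with non-emptiness added | (c), (d) |

We turn to Recalcitrance (Nayak, Pagnucco, and Peppas 2003), which we treat together with faithfulness to AGM revision.

- **(Rec)** If $x\vDash\varphi$ and $y\vDash\neg\varphi$, then $x<_*y$.
- **(Faith)** If $[\![\varphi]\!]\ne\emptyset$, then $\mathit{Min}_{\le_*}W=\mathit{Min}_\le[\![\varphi]\!]$.

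**Proposition 8.** *A relevant transformation $\dagger$ satisfies Rec in each of the following cases.*

*(a) It satisfies Faith.*

*(b) In every graph $\dagger(G,\varphi)$, each node is a tautology, entails $\varphi$, or is preceded by an input node; and the set of input nodes has a minimal member.*

*Proof.* Let $x\vDash\varphi$ and $y\vDash\neg\varphi$ in a model $M$ induced by $G$.

(a) In the restriction $N$ to $\{x,y\}$, only $x$ satisfies $\varphi$. By Faith, $y$ is not minimal in $\star(N,\varphi)$, so $x<_*y$ there. By Proposition 5(a), the same holds in $\star(M,\varphi)$.

(b) Input nodes favour $x$. A new node favouring $y$ is not a tautology and does not entail $\varphi$, so an input node precedes it. Thus $x\le_*y$. By transitivity, no node favouring $y$ precedes a minimal input node. Thus $y\not\le_*x$. ∎

This completes the positive proofs. The rest of the section explains why the amendments are needed.

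As printed, SMV's Proposition 15 requires that, for all $G$ and $\varphi$, some *old* node entail $\varphi$. This fails for the single node $\top$ and $\varphi=\bot$, so the proposition holds vacuously. Presumably a new node was meant. The hypothesis then says that some new node entails $\varphi$, and that each new node is a tautology, entails $\varphi$, or has a consistent predecessor entailing $\varphi$. For finite graphs, Proposition 8(b) amends this by asking that both witnesses be equivalent to $\varphi$.

**Fact 9.** *The following statements of SMV are false: Proposition 13 for general preorders, Proposition 15 with "new" in place of "old", and Proposition 16.*

*Proof.* Consider the constant transformations whose values are the single node $\bot$ and the empty graph. Both induce the operator that makes all worlds equivalent, which violates Rec and Ind. The first meets the corrected hypothesis of Proposition 15. The second meets that of Proposition 16, which is a universal statement about new nodes.

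For Proposition 13, rename each node $\xi$ as $\xi\wedge\xi$, keep the order, and add $\neg\varphi$ as an isolated node. The renaming keeps the added node distinct, and every old node has a tight 3-copy. By (1),

$$x\le_*y\iff x\le y\ \text{ and }\ (x\vDash\varphi\Rightarrow y\vDash\varphi).$$

This is an intersection of preorders. Its strict part is well-founded: along a descending chain the truth value of $\varphi$ changes at most once, and where that value is constant, $<_*$ agrees with $<$. The transformation is therefore relevant. Now take the single node $p$, the input $\varphi=p$, and worlds $x\vDash p$ and $y\vDash\neg p$. Then $x<y$ but $x\not\le_*y$, contrary to DP-3. ∎

## 4 Consequences for Belief Revision Policies

*Lexicographic revision* puts all $\varphi$-worlds strictly below all $\neg\varphi$-worlds and keeps the order within each of the two classes. For faithful transformations, the three amended results hold without any syntactic condition, and DP-1 and DP-2 single out this policy.

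**Corollary 10.** *A transformation satisfying Faith satisfies Rec, DP-3, DP-4 and Ind. If it also satisfies DP-1 and DP-2, every operator it induces agrees with lexicographic revision on graph-induced models.*

*Proof.* Proposition 8(a) gives Rec, whose conclusion implies those of DP-3, DP-4 and Ind. Rec fixes the order between the two classes, and DP-1 and DP-2 fix it within them. ∎

## 5 Negative Results

Boutilier (1993) asks that revision leave the order unchanged outside the most plausible $\varphi$-worlds.

- **(CB)** If $x,y\notin\mathit{Min}_\le[\![\varphi]\!]$, then $x\le_*y$ iff $x\le y$.

Rec, by contrast, promotes every $\varphi$-world.

**Theorem 11.** *Let $P$ have at least two symbols. No transformation satisfies both Rec and CB. Consequently, none satisfies both Faith and CB.*

*Proof.* Order three worlds $u\vDash p\wedge q$, $x\vDash p\wedge\neg q$ and $y\vDash\neg p\wedge\neg q$ by the graph with the single node $q$. Then $\mathit{Min}_\le[\![p]\!]=\{u\}$ and $y\le x$. On input $p$, CB gives $y\le_*x$, whereas Rec gives $x<_*y$. The second claim follows by Proposition 8(a). ∎

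*Natural revision* sets $x\le_*y$ iff either $x\in\mathit{Min}_\le[\![\varphi]\!]$, or $x\le y$ and neither world is in $\mathit{Min}_\le[\![\varphi]\!]$.

**Corollary 12.** *If $P$ has at least two symbols, natural revision is not induced by any transformation.*

*Proof.* Natural revision obeys CB by definition. It also obeys Faith. Indeed, if $[\![\varphi]\!]$ is non-empty, so is $\mathit{Min}_\le[\![\varphi]\!]$ by well-foundedness, and its members become equivalent and lie strictly below all other worlds. All operators induced by one transformation agree on graph-induced models. A transformation inducing natural revision would therefore contradict Theorem 11. ∎

## 6 Related Work

The framework, the syntactic conditions, and the incompatibility of Faith with CB are due to SMV. Their impossibility proof already passes from a three-world model to a two-world submodel. Souza and Moreira (2019, Fact 8 and Proposition 15) state explicitly that a graph induces every submodel of a model it induces. Over a finite language, they characterise relevance as preservation of the equivalence of graphs relative to a formula. Proposition 5 rests on the same observation.

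Proposition 5 also expresses an independence of irrelevant alternatives. Conditions of this kind are used for priority operators by Andréka, Ryan, and Schobbens (2002), and for revision by Glaister (1998). Chandler and Booth (2019, Section 3) observe that, for total preorders on a fixed set of worlds, unrestricted independence and AGM force Rec, and hence lexicographic revision given DP-1 and DP-2. Proposition 8(a) and Corollary 10 are the analogues for graph transformations. Section 5 thus combines their argument with SMV's use of a submodel.

Our contribution is to replace the graph by an edgeless one and to derive the syntactic results together from that replacement. We know of no earlier proof along these lines, although we have not consulted the later journal article of Souza and Moreira (2021).

The replacement also closes a gap. For DP-2, SMV refer to their proof for DP-1, which examines one graph and its transform. No argument confined to such a pair can suffice. Let $G$ have nodes $p$, $q$ and $q\wedge q$, with the single edge $p\prec q$, and obtain $G'$ by deleting $q\wedge q$. For $\varphi=p\wedge q$, the pair $G,G'$ meets all the clauses of their Proposition 12. Yet the $\neg\varphi$-worlds $x\vDash p\wedge\neg q$ and $y\vDash\neg p\wedge q$ have $x\not\le_Gy$ and $x\le_{G'}y$. The proposition is nevertheless true, by Theorem 7, because relevance allows us to change the graph.

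## 7 Conclusion

On graph-induced models, the effect of a relevant transformation is determined by its values on edgeless graphs with at most two nodes. This gives a single proof of the conditions for DP-1, DP-2 and DP-4, for DP-3 when the revised order is total, and for Ind when output graphs are non-empty. Five of the original clauses turn out to be unnecessary. The same reduction shows that Faith forces Rec, after which a graph with one node rules out natural revision.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50(2):510–530.

Andréka, H.; Ryan, M.; and Schobbens, P.-Y. 2002. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12(1):13–53.

Booth, R., and Meyer, T. 2006. Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26:127–151.

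Boutilier, C. 1993. Revision sequences and nested conditionals. In *Proceedings of IJCAI-93*.

Chandler, J., and Booth, R. 2019. Elementary iterated revision and the Levi identity. In *Proceedings of LORI 2019*. arXiv:1907.01224.

Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89:1–29.

Glaister, S. M. 1998. Symmetry and belief revision. *Erkenntnis* 49(1):21–56.

Jin, Y., and Thielscher, M. 2007. Iterated belief revision, revised. *Artificial Intelligence* 171(1):1–18.

Liu, F. 2011. *Reasoning about Preference Dynamics*. Springer.

Nayak, A. C.; Pagnucco, M.; and Peppas, P. 2003. Dynamic belief revision operators. *Artificial Intelligence* 146(2):193–228.

Souza, M., and Moreira, Á. 2019. Bringing belief base change into dynamic epistemic logic. arXiv:1912.10515.

Souza, M., and Moreira, Á. 2021. Belief base change as priority change: A study based on dynamic epistemic logic. *Journal of Logical and Algebraic Methods in Programming*.

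Souza, M.; Moreira, Á.; and Vieira, R. 2019. Iterated belief base revision: A dynamic epistemic logic approach. In *Proceedings of AAAI-19*. arXiv:1902.06178.
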